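# A Short Analysis of Alternating Minimization for Linear Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear meta-learning seeks a low-dimensional subspace shared by many regression tasks, each with few samples. Thekumparampil, Jain, Netrapalli and Oh proved that an alternating minimization method, MLLAM, finds this subspace at a nearly optimal rate. Their proof bounds six random terms separately, expands the inverse of a random operator, and controls a QR factor. We replace these steps by one elementary estimate for Gaussian least squares, applied once to each update. The algorithm is unchanged. The resulting theorem has somewhat weaker hypotheses than the explicit form of theirs, and two fewer logarithmic factors in the error.

## 1 Introduction

A regression task with far fewer samples than dimensions cannot be solved on its own. If many such tasks have their regressors in a common $r$-dimensional subspace of $\mathbb R^d$, their pooled data can reveal that subspace. Each task then has only $r$ unknowns.

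Thekumparampil et al. [TJNO21a, Theorem 1] showed that alternating least squares achieves this. With $t$ tasks, $m$ samples per task and noise level $\sigma$, their method MLLAM has error $\widetilde O(\sigma\sqrt{d/mt})$ when the other parameters are constant, and $m$ need only be polylogarithmic.

Their proof takes nine lemmas, besides general technical ones. Much of its length comes from writing each update in closed form and estimating the pieces one by one. We show that the pieces need not be separated.

| Step | [TJNO21a] | This paper |
|---|---|---|
| Update on $V$ | Tail bounds for the Gram matrix, a cross term and the noise | One least-squares lemma |
| Update on $U$ | Three more tail bounds, and an expansion of the inverse Hessian | The same lemma |
| QR step | A bound on the inverse triangular factor | No estimate needed |
| Shuffling | A martingale inequality and a net | The standard matrix Chernoff bound |

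*Table 1: Ingredients of the two proofs.*

**Contributions.** We prove the MLLAM guarantee with its full dependence on rank, incoherence, condition number and noise. Three choices make the proof short.

1. *Regress the residual.* In each update we subtract a reference prediction from the labels. What remains, noise and misfit together, is a single Gaussian response. Both updates become instances of Lemma C.1.
2. *Do not solve the normal equations.* They bound the least-squares error by a small multiple of itself plus a small multiple of the residual size. This requires the norm of one random matrix and no inverse Hessian.
3. *Measure the error from the other side.* We project the true subspace away from the new estimate. This projection annihilates the least-squares solution, so the QR factor never appears.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix with $r$ columns, $\sigma_{\min}$ is its $r$-th singular value. A matrix is orthonormal if its columns are. We write $\gtrsim$ for an inequality with a sufficiently large constant.

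### 1.1 Related work

**Representation learning for meta-learning.** The model is that of [DHK+21, TJJ21], and [TJJ21] supplies the lower bound against which MLLAM is measured. Variants that update the subspace by a gradient step appear in [CHMS21, TJNO21b]. More recently, [DDF26] analyzes gradient descent when every task's design is nearly isometric, which requires $m\ge d$, and [CCK26] studies sharp minimax rates.

**Matrix sensing.** The view of alternating minimization as a perturbed power method comes from [JNS13, Har14]. Our round-by-round induction, with incoherence of the intermediate regressors, is that of [TJNO21a].

The closest other analysis of exact alternating minimization is the work on low-rank phase retrieval in [NNV20, NV21]. We borrow three devices from it: treating the part of a regressor outside the current subspace as noise, summing these parts in Frobenius norm, and orthonormalizing the estimated regressors. Its guarantees need small noise and higher powers of the condition number.

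The simplest earlier proofs we know for this model are those of Vaswani [Vas24] and, with noise, Singh and Vaswani [SV24]. They concern the gradient variant, whose iteration count grows with the condition number. In [SV24], $m$ also grows with the inverse square of the target error. These results therefore do not give the theorem considered here. Their proofs use separate concentration estimates for the two updates and a bound on the QR factor.

**Least squares.** Lemma C.1 is a variant of familiar bounds for misspecified random-design regression [HKZ14]. Appending the response to the features is a standard device in sketched regression [Sar06]. We prove the version we need in full.

## 2 Problem formulation

There are $t$ tasks with $m$ samples each, and $1\le r<d$. The assumptions are those of [TJNO21a].

**Assumption 1.** For an orthonormal $U^*\in\mathbb R^{d\times r}$ and fixed $v_1^*,\dots,v_t^*\in\mathbb R^r$, sample $j$ of task $i$ satisfies
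$$y_{ij}=\langle x_{ij},U^*v_i^*\rangle+\varepsilon_{ij},$$
where all $x_{ij}\sim\mathcal N(0,I_d)$ and $\varepsilon_{ij}\sim\mathcal N(0,\sigma^2)$ are independent.

**Assumption 2.** The extreme eigenvalues of $\frac rt\sum_i v_i^*v_i^{*\top}$ are $\lambda_1^*\ge\lambda_r^*>0$, and $\|v_i^*\|^2\le\mu\lambda_r^*$ for all $i$.

Taking the trace shows that $\mu\ge1$. Put $\kappa=\lambda_1^*/\lambda_r^*$ and $s=\sigma/\sqrt{\lambda_r^*}$. The error of an orthonormal $U\in\mathbb R^{d\times r}$ is
$$\Delta(U):=\|(I-U^*U^{*\top})U\|_F=\|(I-UU^\top)U^*\|_F. \tag{1}$$
The two norms agree because both have square $r-\|U^{*\top}U\|_F^2$.

## 3 Main results

The following bound holds for MLLAM (Algorithm 1) with any number of rounds.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and let $K\ge1$, $0<\delta\le1/2$ and $0<\rho\le3/4$ satisfy*
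$$
\begin{gathered}
m\ge C(1+s^2+\kappa\rho^2)\,r\Big(r+\log\frac t\delta\Big),\qquad t\ge CK\mu r\log\frac r\delta,\\
mt\ge CK\Big(\kappa+\frac{s^2}{\rho^2}\Big)\mu r\Big(dr+\log\frac1\delta\Big).
\end{gathered}\tag{2}
$$
*If $\Delta(U_{\rm init})\le\rho$, then with probability at least $1-K\delta$ the output of $K$ rounds of MLLAM satisfies*
$$\Delta(U)\le2^{-K}\rho+Cs\sqrt{\frac{K\mu r\,(dr+\log(1/\delta))}{mt}}. \tag{3}$$

A choice of parameters gives the main theorem of [TJNO21a], with its logarithmic factors written out.

**Corollary 2** ([TJNO21a, Theorem 1]). *Fix any $c>0$, and allow the implied constants to depend on $c$. Let Assumptions 1 and 2 hold with $\sigma>0$, and let $K=\lceil\log_2(mt/(\kappa s^2\mu dr^2))\rceil\ge1$. Suppose that*
$$m\gtrsim\big((1+rs^2)r\log t+r^2\big)\log(dr),\qquad mt\gtrsim K(1+s^2)\kappa\mu dr^2,\qquad t\gtrsim K\mu r\log(dr).$$
*If $\Delta(U_{\rm init})\le\min(3/4,c/\sqrt\kappa)$, then with probability at least $1-K/(dr)^{10}$,*
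$$\frac{\Delta(U)}{\sqrt r}\le O\bigg(s\sqrt{\frac{K\mu rd}{mt}}\bigg).$$

**Remark 1:** The result is stated twice in [TJNO21a]: as Theorem 1, with logarithms suppressed, and as Theorem 5, with them displayed. The explicit version has the same factors of $K$ as ours. Its hypotheses imply (2), and its error bound has an additional factor $\sqrt{\log(t/\delta)\log(rK/\delta)}$. Appendix B gives the comparison and notes a misprint in its value of $K$.

**Remark 2:** A lower bound on $t$ is omitted from the short statement in [TJNO21a], but the explicit one assumes $t\gtrsim\mu^2r^3K\log(K/\delta)$. Ours is weaker, and for $m\le dr$ it follows from the condition on $mt$ up to a logarithm. Without any such condition the statement is false (Appendix B).

**Remark 3:** For $\sigma=0$, Theorem 1 gives geometric convergence. It also allows the initial radius $3/4$ for every $\kappa$, at the price of at most a factor $\kappa$ in $m$.

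Theorem 1 is proved in Appendix A and Corollary 2 in Appendix B.

## 4 Alternating minimization

We recall the algorithm of [TJNO21a]. Let $N=\lfloor t/K\rfloor$ and $n=\lfloor m/2\rfloor$. Leftover tasks and samples are unused.

> **Algorithm 1 (MLLAM).** Set $U\leftarrow U_{\rm init}$, an orthonormal matrix independent of the data. Shuffle the tasks uniformly at random and form disjoint batches $\mathcal T_1,\dots,\mathcal T_K$ of size $N$. For $k=1,\dots,K$:
>
> 1. For each $i\in\mathcal T_k$, set $v_i\leftarrow\arg\min_{v\in\mathbb R^r}\sum_{j\le n}(y_{ij}-\langle x_{ij},Uv\rangle)^2$.
> 2. Set $\widehat U\leftarrow\arg\min_{A\in\mathbb R^{d\times r}}\sum_{i\in\mathcal T_k}\sum_{n<j\le2n}(y_{ij}-\langle x_{ij},Av_i\rangle)^2$.
> 3. Set $U\leftarrow\mathrm{QR}(\widehat U)$.
>
> Return $U$.

Every update uses fresh samples. About step 3 we use only that the new $U$ is orthonormal and that its span contains the columns of $\widehat U$.

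## 5 Proof sketch

Consider one round. Let $V^*$ and $V$ have as rows the true and estimated regressors of the batch. Write $V=BS$ with $B$ orthonormal and $S$ symmetric. With infinitely many samples, step 2 would return
$$\widehat US=U^*V^{*\top}B.$$
Thus $\widehat U$ would span the true subspace exactly, however inaccurate $V$ is, provided $B^\top V^*$ is invertible.

With finitely many samples, this identity holds up to an error proportional to the residual of the current fit $(U,V)$. Step 1 keeps that residual at the scale $\eta=(s^2+\kappa\Delta(U)^2)^{1/2}$. It also keeps the rows of $B$ small and $B^\top V^*$ far from singular. Projecting the approximate identity away from the next iterate $U^+$ removes its left side and gives
$$\Delta(U^+)^2\le O\Big(\frac{\mu dr^2}{nN}\Big)\,\eta^2.$$
Iterating this inequality yields the theorem. The complete proof is in Appendices A and C.

## 6 Conclusion

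The guarantee for MLLAM follows from two applications of one least-squares estimate and a projection. That estimate is the only place where concentration of the samples is used, so it is the natural starting point for extensions to other designs. We have not treated MLLAMS, the separate task-selection algorithm of [TJNO21a].

# Appendix

Appendix A proves Theorem 1, and Appendix B relates it to the statements in [TJNO21a]. Appendix C contains the two general probabilistic lemmas.

## A Analysis of MLLAM

Dividing the labels by $\sqrt{\lambda_r^*}$ rescales the $v_i$ and leaves the iterates $U$ unchanged. We may therefore assume that $\lambda_r^*=1$, so that $\sigma=s$ and $\|v_i^*\|^2\le\mu$.

Put $\nu=N/r$. For a given batch, let $V^*\in\mathbb R^{N\times r}$ have its true regressors as rows. Call the batch *balanced* if
$$\tfrac12\nu I\preceq V^{*\top}V^*\preceq2\kappa\nu I.$$

### A.1 Proof of Theorem 1

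**Lemma A.1** (One round). *There is an absolute constant $C_1$ with the following property. Fix a balanced batch, $\delta\in(0,1)$, and an orthonormal $U$ with $\Delta(U)\le3/4$. Put $\eta^2=\sigma^2+\kappa\Delta(U)^2$. If*
$$n\ge C_1(1+\eta^2)\,r\Big(r+\log\frac N\delta\Big)\quad\text{and}\quad\alpha:=\frac{C_1\mu r\,(dr+\log(1/\delta))}{nN}\le1,$$
*then with probability at least $1-2\delta$ the next iterate satisfies $\Delta(U^+)^2\le\alpha\eta^2$.*

We prove the lemma in Sections A.2 and A.3, and first deduce the theorem.

Each batch is a uniformly random set of $N$ tasks, so $\mathbb E[V^{*\top}V^*]$ has extreme eigenvalues $\nu$ and $\kappa\nu$. By Lemma C.2 and the condition on $t$, a batch is unbalanced with probability at most $2re^{-\nu/(8\mu)}\le\delta/3$. Condition on a shuffle in which all batches are balanced.

Let $\Delta_k$ be the error after $k$ rounds. The iterate entering a round is independent of that round's samples, so we may condition on it and use Lemma A.1, with $\delta/3$ in place of $\delta$. Note that $n\ge m/3$ and $N\ge t/(2K)$. For large $C$, the conditions (2) therefore give $\alpha(\kappa+\sigma^2/\rho^2)\le1/4$, and they give the hypotheses of the lemma whenever $\Delta_{k-1}\le\rho$. In that case, except with probability $2\delta/3$,
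$$\Delta_k^2\le\alpha\sigma^2+\alpha\kappa\Delta_{k-1}^2\le\min\Big(\frac{\rho^2}4,\ \alpha\sigma^2+\frac{\Delta_{k-1}^2}4\Big).$$
By induction, with total failure probability at most $K\delta$,
$$\Delta_K^2\le4^{-K}\rho^2+\tfrac43\alpha\sigma^2.$$
Taking square roots gives (3). ∎

### A.2 Analysis of update on $V$

Throughout, $i$ ranges over the batch and $\Delta=\Delta(U)$. Define
$$w_i=U^*v_i^*,\qquad e_i=(I-UU^\top)w_i,\qquad h_i=v_i-U^\top w_i,\qquad\tau_i^2=\sigma^2+\|e_i\|^2.$$
Let $V$ and $H$ have rows $v_i^\top$ and $h_i^\top$. By (1), $\|e_i\|^2\le\mu\Delta^2$ and $\sum_i\|e_i\|^2\le\Delta^2\|V^*\|^2\le2\kappa\Delta^2\nu$. Hence
$$\tau_i^2\le\mu\eta^2,\qquad\sum_i\|e_i\|^2\le2\eta^2\nu,\qquad\sum_i\tau_i^2\le2\eta^2N. \tag{4}$$

Subtract $\langle x_{ij},UU^\top w_i\rangle$ from the labels in step 1. Then $h_i$ is a least-squares solution for the feature–response pairs
$$\frac1{\sqrt n}\big(U^\top x_{ij},\ \langle x_{ij},e_i\rangle+\varepsilon_{ij}\big),\qquad j\le n.$$
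Lemma C.1 applies with $p=r$, $\gamma=1/n$, $R=\tau_i$ and $\bar\theta=U^\top e_i=0$. For large $C_1$, the condition on $n$ allows accuracy $\beta^2=1/(100r(1+\eta^2))$ with failure probability $\delta/N$. So with probability at least $1-\delta$, we have $\|h_i\|\le\beta\tau_i$ for all $i$. By (4),
$$\|h_i\|^2\le\frac\mu{100}\min(1,\eta^2),\qquad\|H\|_F^2\le\frac\nu{50}\min(1,\eta^2). \tag{5}$$
We record two deterministic consequences.

**The residuals are small.** The decomposition $w_i-Uv_i=e_i-Uh_i$ is orthogonal, so (4) and (5) give
$$\sigma^2+\|w_i-Uv_i\|^2\le2\mu\eta^2,\qquad\|U^*V^{*\top}-UV^\top\|_F^2\le3\eta^2\nu. \tag{6}$$

**$V$ is incoherent and aligned with $V^*$.** We have $V=V^*Q+H$, where $Q=U^{*\top}U$. The eigenvalues of $Q^\top Q=I-U^\top(I-U^*U^{*\top})U$ lie in $[1-\Delta^2,1]\subseteq[7/16,1]$. Therefore
$$\sigma_{\min}(V)\ge\sqrt{7\nu/32}-\sqrt{\nu/50}\ge\sqrt{\nu/10}.$$
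Write $V=BS$, where $S=(V^\top V)^{1/2}$ and $B$ is orthonormal with rows $b_i^\top=(S^{-1}v_i)^\top$. By (5), $\|v_i\|\le1.1\sqrt\mu$. Since also $B^\top V^*Q=S-B^\top H$ and $\|Q\|\le1$, we obtain
$$\|b_i\|^2\le\frac{13\mu}\nu,\qquad\sigma_{\min}(B^\top V^*)\ge\sqrt{\nu/10}-\sqrt{\nu/50}\ge\frac{\sqrt\nu}6. \tag{7}$$

### A.3 Analysis of update on $U$

Condition on the samples used in step 1, and assume (5). Subtract $\langle x_{ij},Uv_i\rangle$ from the labels in step 2. Since $v_i=Sb_i$, the matrix $\widehat\theta=(\widehat U-U)S$ is a least-squares solution, in the Frobenius inner product, for the pairs
$$\frac1{\sqrt n}\big(x_{ij}b_i^\top,\ \langle x_{ij},w_i-Uv_i\rangle+\varepsilon_{ij}\big),\qquad n<j\le2n.$$
These pairs are independent centered Gaussian vectors. We check the hypotheses of Lemma C.1 with $p=dr$, $\gamma=13\mu/(n\nu)$ and $R^2=3\eta^2\nu$.

- In a direction $\theta$ with $\|\theta\|_F=1$, feature $(i,j)$ has variance $\|\theta b_i\|^2/n$. This is at most $\gamma$ by (7). These variances sum to $1$ because $B^\top B=I$.
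- By (6), each response has variance at most $2\mu\eta^2/n\le\gamma R^2$.
- The population solution is $\bar\theta=(U^*V^{*\top}-UV^\top)B=U^*V^{*\top}B-US$, and $\|\bar\theta\|_F\le R$ by (6).

For large $C_1$ we may take $\beta^2=\alpha/108$. So with probability at least $1-\delta$,
$$\|\widehat US-U^*V^{*\top}B\|_F=\|\widehat\theta-\bar\theta\|_F\le\beta R=\frac{\eta\sqrt{\alpha\nu}}6.$$
Now apply the projection $I-U^+U^{+\top}$, which annihilates $\widehat U$. By (1) and (7),
$$\frac{\sqrt\nu}6\,\Delta(U^+)\le\big\|(I-U^+U^{+\top})U^*\,V^{*\top}B\big\|_F\le\frac{\eta\sqrt{\alpha\nu}}6.$$
This proves Lemma A.1. ∎

## B Corollaries of Theorem 1

**Proof of Corollary 2.** Take $\rho=\min(3/4,c/\sqrt\kappa)$ and $\delta=(dr)^{-10}$. Then $\kappa\rho^2\le c^2$, $\rho^{-2}\le(2+c^{-2})\kappa$ and $\log(1/\delta)\le10dr$. For $t\ge2$ we also have
$$(1+s^2)\,r(r+\log t)=O\big((1+rs^2)r\log t+r^2\big).$$
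Thus the hypotheses imply (2). The choice of $K$ gives
$$2^{-K}\rho\le2^{-K/2}c/\sqrt\kappa\le cs\sqrt{\mu dr^2/(mt)},$$
and the claim follows from (3). ∎

**The explicit version.** For total failure probability $\delta$, which we take to be at most $1/2$, Theorem 5 of [TJNO21a] assumes
$$
\begin{gathered}
m\gtrsim(1+rs^2)r\log\tfrac t\delta+r^2\log\tfrac K\delta,\qquad t\gtrsim\mu^2r^3K\log\tfrac K\delta,\\
mt\gtrsim K\kappa\mu dr^2\big(\log\tfrac t\delta+s^2\log^2\tfrac t\delta\,\log\tfrac{rK}\delta\big),
\end{gathered}
$$
and $\Delta(U_{\rm init})\le\min\big(3/4,O(1/\sqrt{\kappa\log(t/K)})\big)$. Since $K\le t$, these conditions imply (2) term by term, with $\rho$ as above and $\delta/K$ in place of $\delta$. The second term of (3) is then within the bound on $\Delta(U)$ claimed there,
$$O\Big(s\sqrt{K\mu dr^2\log(t/\delta)\log(rK/\delta)/(mt)}\Big).$$
So is the first term, when $K$ has the value in Corollary 2.

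The value of $K$ printed in that theorem lacks the factor $s^2$. With that value, (3) still gives the claimed bound whenever $s^2\ge\kappa\mu dr^2/(mt)$. At $s=0$, however, the printed statement would assert exact recovery in finitely many rounds, which fails.

To see this, take $r=1$, $N\ge2$, all $v_i^*\ne0$ and $U\ne\pm U^*$. The ratios $v_i/v_i^*$ are almost surely distinct, so the best fit in step 2 along $U^*$ has a nonzero residual. The gradient at that fit in the orthogonal directions is conditionally a nondegenerate Gaussian. Hence $U^+\ne\pm U^*$ almost surely. We therefore read the printed value as a misprint for the one in [TJNO21a, Theorem 1].

**A condition on $t$ is necessary.** Take $r=\sigma=1$, $d=t=K$ and $m=2^KK$. Let $v_1^*=\sqrt t$ and $v_i^*=0$ for $i>1$. Then $\kappa=s=1$ and $\mu=t$, and $K$ is the number of rounds prescribed in Corollary 2. For large $K$ the conditions on $m$ and $mt$ hold, and the claimed error bound tends to zero. Yet with probability $1-1/K$, the last batch is one task whose labels are pure noise. By rotation invariance, the output then spans a uniformly random line.

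## C Technical Lemmas

**Lemma C.1** (Gaussian least squares). *Let $(a_j,y_j)\in\mathbb R^p\times\mathbb R$ be finitely many independent centered Gaussian vectors, not necessarily identically distributed. Put $\bar\theta=\sum_j\mathbb E[y_ja_j]$. Suppose that $\gamma>0$ and $R\ge0$ satisfy*
$$\sum_j\mathbb E[a_ja_j^\top]=I,\qquad\mathbb E[a_ja_j^\top]\preceq\gamma I,\qquad\mathbb E[y_j^2]\le\gamma R^2,\qquad\|\bar\theta\|\le R.$$
*Let $\beta,\delta\in(0,1]$ satisfy $\beta^2\ge4000\gamma(p+\log(1/\delta))$. Then with probability at least $1-\delta$, every minimizer $\widehat\theta$ of $\sum_j(y_j-\langle a_j,\theta\rangle)^2$ satisfies $\|\widehat\theta-\bar\theta\|\le\beta R$.*

*Proof.* Put $z_j=(a_j,y_j/R)\in\mathbb R^{p+1}$, reading $0/0$ as $0$, and let
$$D=\sum_j\big(a_jz_j^\top-\mathbb E[a_jz_j^\top]\big).$$
With $\zeta=(\widehat\theta,-R)$, the normal equations say that $\sum_ja_jz_j^\top\zeta=0$. On the other hand, $\big(\sum_j\mathbb E[a_jz_j^\top]\big)\zeta=\widehat\theta-\bar\theta$. Hence
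$$\|\widehat\theta-\bar\theta\|=\|D\zeta\|\le\|D\|\big(\|\widehat\theta-\bar\theta\|+2R\big).$$
It therefore suffices to show that $\|D\|\le\beta/3$ with probability at least $1-\delta$.

For a standard Gaussian $g$ and $|\lambda|\le1/4$, we have $\mathbb Ee^{\lambda(g^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}$. If $X,Y$ are jointly Gaussian, centered and of unit variance, then
$$XY=\Big(\frac{X+Y}2\Big)^2-\Big(\frac{X-Y}2\Big)^2.$$
The two variables in parentheses are independent, and their variances sum to $1$. Hence $\mathbb Ee^{\lambda(XY-\mathbb E[XY])}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$.

Fix unit vectors $u\in\mathbb R^p$ and $u'\in\mathbb R^{p+1}$. The variances of the $\langle a_j,u\rangle$ are at most $\gamma$ and sum to $1$. Those of the $\langle z_j,u'\rangle$ are at most $2\gamma$. After rescaling, the preceding bound and Markov's inequality with $\lambda=\beta/(48\gamma)$ give
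$$\mathbb P\big(u^\top Du'>\beta/6\big)\le\exp\big(4\gamma\lambda^2-\lambda\beta/6\big)=\exp\big(-\beta^2/(576\gamma)\big).$$

The two unit spheres have $1/4$-nets of sizes at most $9^p$ and $9^{p+1}$ [Ver18, Corollary 4.2.13]. Moving $u$ and $u'$ to their nearest net points changes $u^\top Du'$ by at most $\|D\|/2$. A union bound now yields
$$\mathbb P\big(\|D\|>\beta/3\big)\le9^{2p+1}e^{-\beta^2/(576\gamma)}\le\delta.\qquad∎$$

**Lemma C.2** (Matrix Chernoff bound, [Tro11, Theorem 2.2]). *Let $G$ be the sum of $N$ matrices drawn uniformly without replacement from a finite family of positive semidefinite $r\times r$ matrices, each of norm at most $\mu$. Let $\ell$ and $L$ be the smallest and largest eigenvalues of $\mathbb EG$. Then*
$$\mathbb P\big(\lambda_{\min}(G)\le\ell/2\big)\le r(2/e)^{\ell/(2\mu)},\qquad\mathbb P\big(\lambda_{\max}(G)\ge2L\big)\le r(e/4)^{L/\mu}.$$
*In particular, $\frac12\ell I\preceq G\preceq2LI$ with probability at least $1-2re^{-\ell/(8\mu)}$.*
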